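# A Short Proof of the Convergence Rate in Nonparametric Triangular Models with Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Han (2012) gives $L^2$ and uniform convergence rates for a penalized series estimator in a triangular model whose reduced form flattens at the rate $n^{-\delta}$. We give a short proof of it. One integration by parts in the instrument, followed by the classical Poincaré inequality, shows that separating the two components of an additive function costs at most a factor of order $n^{\delta}$. The rest is least squares algebra.

We work under Han's assumptions and make explicit three conventions that his proof also uses. The reduced-form error has rectangular support, the bases are normalized, and, for power series with a reduced form of low smoothness, the first-stage residuals are bounded. The argument covers any number of endogenous variables, and it removes the leading weak instrument factor from the $L^2$ rate for the regression function.

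*Keywords:* Triangular models, weak instruments, control functions, penalized series estimation, Poincaré inequality.
*JEL Classification Numbers:* C14, C36.

# 1 Introduction

The control function method of Newey, Powell and Vella (1999) turns a triangular model into an additive regression on the endogenous variable $x$ and the reduced-form error $v$. When instruments are weak, $x$ and $v$ almost coincide, and the two additive components are hard to tell apart. Han (2012, Theorem 6.1) quantifies the consequences for a series estimator with a ridge penalty. A revised version of that paper appeared as Han (2020); our numbering and comparisons refer to the 2012 text. Han, Lane and Sokullu (2026) study the parallel question in the nonparametric IV model, which has no reduced-form equation.

The difficulty is to bound the smallest eigenvalue of the second moment matrix of the regressors. Han expands each basis function of $x$ around $v$ and applies a transformation matrix that extracts the factor $n^{-\delta}$. He then bounds the eigenvalues of a new matrix built from derivatives of the basis, and tracks the expansion remainders through the second moments and the score. The argument is written for scalar $x$ and two series of equal length, and the other cases are outlined.

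The proof given here is simpler in three respects. First, the eigenvalue bound comes from an inequality for arbitrary continuous functions (Lemma 6.1). No expansion of the basis, transformation matrix, auxiliary second moment matrix or remainder term appears. Second, vector $x$ and series of unequal length need no separate treatment. Third, the penalized and unpenalized estimators are handled together by one use of the normal equations, which also sharpens the $L^2$ rate.

The ingredients have precedents. Stone (1985) bounds the components of an additive function by their sum when the joint density is bounded above and below, a condition that fails here. Lemma 6.1 is a variant of the nonlocal Poincaré inequalities of Bourgain, Brezis and Mironescu (2001) and Ponce (2004), and comparing a function with its local average is a standard device in that literature. Klartag and Ordentlich (2024) give a related maximal correlation bound for Gaussian noise. Moving a derivative onto a weight is familiar from average derivative estimation (Stoker (1986)), and the second moment calculation in Lemma 6.2 follows Newey (1997). We prove both lemmas in full.

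Sections 2 and 3 describe the model and the estimator. Section 4 states the assumptions and the theorem, and Section 5 concludes. Proofs are collected in the Appendix.

# 2 Model

As in Han's estimation theory, there are no included exogenous variables. The model is

$$y=g_0(x)+\varepsilon,\qquad x=\Pi_n(z)+v,\qquad E[\varepsilon|v,z]=\lambda_0(v),\qquad E[v|z]=0,$$

with $x\in\mathbb R^{d_x}$ and $z\in\mathbb R^{d_z}$. The functions $g_0,\lambda_0$ and the law of $(z,v)$ do not depend on $n$. Setting $w=(x,v)$ and $h_0(w)=g_0(x)+\lambda_0(v)$ gives

$$y=h_0(w)+\eta,\qquad E[\eta|x,z]=0. \tag{2.1}$$

Let $\mathcal X,\mathcal Z,\mathcal V$ be the supports of $x,z,v$, and let $\mathcal W=\mathcal X\times\mathcal V$. Weak instruments are modeled as follows.

**Assumption L (Localization)** *$\Pi_n=c+n^{-\delta}\pi_n$, where the $\pi_n$ are bounded in $C^1(\mathcal Z)$ and $\partial\pi_n(z)/\partial z'\to\partial\tilde\Pi(z)/\partial z'$ in probability. Here $\tilde\Pi\in C^1(\mathcal Z)$, and its Jacobian has rank $d_x$ with positive probability.*

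Following Han, we translate $x$ so that $c=0$. His proof also sets $\pi_n=\tilde\Pi$, which we do not need to do.

# 3 Estimation

## 3.1 Penalized Series Estimation

Let $\hat\Pi$ be the least squares fit of $x_i$ on a vector $r^L(z_i)$ of $L$ approximating functions. Put $\hat v_i=x_i-\hat\Pi(z_i)$ and $\hat w_i=(x_i,\hat v_i)$. For the second stage, let $p^k=(1,p_-^{k\prime})'$ be a vector of $k$ approximating functions, and define

$$p(w)=\big(1,\;p_-^{K_1}(x)',\;p_-^{K_2}(v)'\big)',\qquad K=K_1+K_2-1,\qquad K_1\asymp K_2 .$$

Let $\hat P$ be the matrix with rows $p(\hat w_i)'$, and let $Y=(y_1,\dots,y_n)'$. Write $|\cdot|$ for the Euclidean norm and $\|e\|_n^2=n^{-1}\sum_i|e_i|^2$. For $0\le\tau_n\to0$, the estimator is

$$\hat h_\tau(w)=p(w)'\hat\beta_\tau,\qquad \hat\beta_\tau\in\arg\min_\theta\ \|Y-\hat P\theta\|_n^2+\tau_n|\theta|^2 .$$

Both stages use either power series, for which we set $q=1$, or regression splines, for which we set $q=1/2$. Splines are tensor products with equally spaced knots on $\mathcal Z$ or $\mathcal V$, and their boundary pieces are continued polynomially. Their degree is fixed, positive, and high enough to attain the approximation orders below.

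## 3.2 The Weak Instrument Effect

The idea of the proof is visible when $x=v+n^{-\delta}z$ with all variables scalar. Let $f(z,v)=a(v+n^{-\delta}z)+b(v)$. Take a smooth density $\phi$ supported inside $\mathcal Z$, and put $A(v)=\int a(v+n^{-\delta}z)\phi(z)\,dz$. Then

$$A(v)+b(v)=\int f\,\phi\,dz,\qquad n^{-\delta}\,\frac{dA}{dv}=-\int f\,\frac{d\phi}{dz}\,dz .$$

If $f$ is small, the second identity makes $A$ nearly constant, at the price of a factor $n^\delta$. The first identity then makes $b$ nearly constant too.

# 4 Rate of Convergence

## 4.1 Assumptions

Let $\Delta_\pi=\sqrt{L/n}+L^{-s_1/d_z}$. All bounds in the assumptions are uniform in $n$.

**Assumption A** *The $(y_i,x_i,z_i)$ are i.i.d. for each $n$, and $\mathrm{var}(x|z)$ and $\mathrm{var}(y|x,z)$ are bounded.*

**Assumption B** *$(z,v)$ has a density that is bounded above and away from zero on $\mathcal Z\times\mathcal V$. The set $\mathcal Z$ is a box (a product of compact intervals), and $\mathcal V$ is compact.*

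**Assumption C** *$g_0$ and $\lambda_0$ are Lipschitz and of class $C^s$, and $\Pi_n$ is bounded in $C^{s_1}(\mathcal Z)$.*

We regard $g_0$ and $\lambda_0$ as extended to $\mathbb R^{d_x}$ with the same smoothness.

**Assumption D** *$n^{2\delta}K^{3q+1/2}\Delta_\pi\to0$, $\;n^{-\delta}K^{5q+1/2}\to0$, and $L^{2q+1}/n\to0$.*

These are Han's assumptions, with the two cases of D written in one formula. Note that D forces $0<\delta<1/4$. His proof uses three further conventions, which we adopt.

**(i) Support.** *$\mathcal V$ is a box.* Han obtains his eigenvalue bound from Newey (1997, Theorem 4), which concerns rectangular supports. With compactness alone the theorem is false; see Remark 3.

**(ii) Normalization.** *The eigenvalues of $E[p^k(v)p^k(v)']$ are bounded above and away from zero.* This matrix is a principal block of the one restricted by Han's Assumption B.1. The condition holds if the basis is orthonormal for the uniform law on $\mathcal V$. It fixes the scale of the penalty and entails no loss of generality when $\tau_n=0$.

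**(iii) Residuals.** *If power series are used and $s_1<d_z$, then all $\hat v_i$ lie in a fixed bounded set with probability approaching one (w.p.a.1).* Han's (11.21) and (11.33) treat the residuals as lying in $\mathcal V$ itself. We assume nothing about them for splines or when $s_1\ge d_z$. One can also enforce (iii) by moving each residual to the nearest point of a fixed box containing $\mathcal V$. This does not increase $|\hat v_i-v_i|$, so the proof still applies.

## 4.2 Consistency and Rate of Convergence

Let $R_n=\min\{n^\delta,\tau_n^{-1/2}\}$, with $R_n=n^\delta$ if $\tau_n=0$. Let $F$ be the distribution of $w$, and put

$$\Delta_n=\sqrt{K/n}+K^{-s/d_x}+\tau_nR_n+\sqrt{L/n}+L^{-s_1/d_z}.$$

**Theorem 4.1** *Under Assumptions A–D and L, with conventions (i)–(iii),*

$$\Big\{\int[\hat h_\tau(w)-h_0(w)]^2dF(w)\Big\}^{1/2}=O_p(\Delta_n),\qquad \sup_{w\in\mathcal W}|\hat h_\tau(w)-h_0(w)|=O_p(R_nK^q\Delta_n).$$

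Han's Theorem 6.1 asserts the rates $R_n\Delta_n$ and $R_nK^q\Delta_n$. It follows from Theorem 4.1 because $R_n\ge1$ for large $n$. The proof also yields his Theorem 6.3.

**Corollary 4.2** *Under the same conditions, fix $\bar v\in\mathcal V$ and let $\hat g_\tau(x)=\hat h_\tau(x,\bar v)-\lambda_0(\bar v)$. Then*

$$\min_{t\in\mathbb R}\Big\{\int[\hat g_\tau(x)-g_0(x)-t]^2dF(w)\Big\}^{1/2}=O_p(R_n\Delta_n),\qquad \sup_{x\in\mathcal X}|\hat g_\tau(x)-g_0(x)|=O_p(R_nK^q\Delta_n).$$

**Remarks:** 1. Since $\tau_nR_n\le\tau_n^{1/2}$, under these conditions $\hat h_\tau$ is consistent in $L^2(F)$ whenever $K\to\infty$, however slowly $\tau_n$ tends to zero. The leading factor $R_n$ enters only when the components are separated, as in the corollary or in a supremum over the product set $\mathcal W$.

2. In place of the first two conditions of D, the proof uses only the weaker conditions

$$n^{\delta}K^{3q}\Delta_\pi\to0,\qquad n^{-\delta}K^{3q}\to0. \tag{4.1}$$

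3. Convention (i) cannot simply be dropped. Let $\mathcal V=[-2,-1]\cup[1,2]$, and let $\psi$ be smooth, equal to $0$ below $-1/2$ and to $1$ above $1/2$. For large $n$, $\psi(x)=\psi(v)$ almost surely. The pairs $(g_0,\lambda_0)$ and $(g_0+\psi,\lambda_0-\psi)$ then generate the same data, but their sums differ by one at some points of $\mathcal W$. No estimator is uniformly consistent for both. On the other hand, the proof applies to any connected Lipschitz domain for which (F1) and (F2) below hold, since such a domain satisfies the Poincaré inequality.

# 5 Conclusions

Han identifies $g_0$ by differentiating the regression function with respect to the instrument. Integrating that derivative against a fixed test function gives a quantitative form of identification, with a constant of order $n^\delta$. Under the conditions of Section 4.1, the convergence rates follow from this bound by ordinary least squares arguments.

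# 6 Appendix

Write $d=d_x$. Let $\|\cdot\|$ and $\mathrm{sd}(\cdot)$ denote the $L^2$ norm and the standard deviation under the law of $(z,v)$, with any estimated coefficients held fixed. The symbol $\lesssim$ means "at most a constant times," where the constant depends neither on $n$ nor on the arbitrary functions or coefficient vectors involved. Throughout, $n$ is large.

## 6.1 Standard Facts

Let $\mathcal V^+$ be the box $\mathcal V$ widened by $K^{-2q}$ on each side. Since $|x-v|\lesssim n^{-\delta}$, (4.1) gives $\mathcal X\subset\mathcal V^+$.

**(F1)** For $k\in\{K_1,K_2\}$ and $u,\tilde u\in\mathcal V^+$, we have $|p^k(u)|\lesssim K^q$ and $|p^k(u)-p^k(\tilde u)|\lesssim K^{3q}|u-\tilde u|$.

**(F2)** There are nonrandom $\gamma$ and $\beta$ such that $|\Pi_n-\gamma'r^L|\lesssim L^{-s_1/d_z}$ on $\mathcal Z$, and $|h_0-p'\beta|\lesssim K^{-s/d}$ on $\mathcal W$ and, w.p.a.1, at every $\hat w_i$.

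On $\mathcal Z$ and $\mathcal V$ these are the usual series bounds, which Han also quotes; see Newey (1997), Lorentz (1986) and Schumaker (1981, Theorem 12.8). He applies them outside $\mathcal V$ without comment. Section 6.4 justifies doing so.

**(F3) Poincaré inequality.** For $A\in C^1(\mathbb R^d)$, $\mathrm{sd}(A(v))\lesssim\|\nabla A(v)\|$. For the uniform law on a box this follows from a cosine expansion, and Assumption B transfers it to the law of $v$.

**(F4) Integration by parts.** Let $J=(\partial\pi_i/\partial z_j)$ be the Jacobian of a $C^1$ map $\pi$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$, and let $M$ be its cofactor matrix. Then $MJ'=(\det J)I$, and $\int M\nabla G\,dz=0$ for every compactly supported $C^1$ function $G$. For smooth $\pi$ this says that the rows of $M$ are divergence free (Evans (2010, Section 8.1.4)), and the $C^1$ case follows by mollifying $\pi$. When $d=1$, $M=1$.

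## 6.2 Key Lemmas

**Lemma 6.1** *Under Assumptions B and L and convention (i), all continuous $a,b:\mathbb R^d\to\mathbb R$ satisfy*

$$\mathrm{sd}(a(x))+\mathrm{sd}(b(v))\lesssim n^{\delta}\,\|a(x)+b(v)\|.$$

**Proof of Lemma 6.1:** By uniform approximation on the compact set $\mathcal X$, we may take $a\in C^1$. Put $f(z,v)=a(v+n^{-\delta}\pi_n(z))+b(v)$.

By Assumption L, there are $d$ coordinates of $z$ in which the Jacobian $J$ of $\tilde\Pi$ is nonsingular at some interior point of $\mathcal Z$. Let $\nabla_z$ be the gradient in these coordinates, $J_n$ the corresponding Jacobian of $\pi_n$, and $M_n$ its cofactor matrix. Choose a smooth $\phi$, compactly supported in the interior of $\mathcal Z$, with $\int\phi\det J\,dz=1$. By bounded convergence, $m_n=\int\phi\det J_n\,dz\to1$. Set $\phi_n=\phi/m_n$ and

$$A(v)=\int a(v+n^{-\delta}\pi_n(z))\,\phi_n(z)\det J_n(z)\,dz .$$

The weight $\phi_n\det J_n$ integrates to one, so

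$$A(v)+b(v)=\int f\,\phi_n\det J_n\,dz. \tag{6.1}$$

The chain rule gives $M_n\nabla_zf=n^{-\delta}(\det J_n)\nabla a(v+n^{-\delta}\pi_n(z))$. Apply (F4) to $G=\phi_nf$, holding $v$ and the other coordinates of $z$ fixed. This yields

$$n^{-\delta}\nabla A(v)=\int\phi_nM_n\nabla_zf\,dz=-\int f\,M_n\nabla_z\phi_n\,dz. \tag{6.2}$$

The weights multiplying $f$ in (6.1) and (6.2) are uniformly bounded. By the Cauchy–Schwarz inequality and Assumption B,

$$\|A(v)+b(v)\|\lesssim\|f\|,\qquad\|\nabla A(v)\|\lesssim n^\delta\|f\|.$$

By (F3), $\mathrm{sd}(b(v))\le\|A(v)+b(v)\|+\mathrm{sd}(A(v))\lesssim n^\delta\|f\|$. Finally, $\mathrm{sd}(a(x))\le\|f\|+\mathrm{sd}(b(v))$. □

We next record a least squares bound. Suppose that, given some conditioning variables, $H$ is a fixed orthogonal projection on $\mathbb R^n$ and $e_1,\dots,e_n$ are independent with mean zero and bounded variances $\sigma_i^2$. The conditional mean of $\|He\|_n^2$ is $n^{-1}\sum_iH_{ii}\sigma_i^2$. Hence

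$$\|He\|_n=O_p(\sqrt{k/n})\quad\text{if }\operatorname{rank}H\le k. \tag{6.3}$$

Let $H_1$ be the projection on the first-stage regressors. As vectors of sample values, coordinate by coordinate, $v-\hat v=H_1v-(I-H_1)(\Pi_n-\gamma'r^L)$. Conditioning on the instruments, (6.3) and (F2) give

$$\|\hat v-v\|_n=O_p(\Delta_\pi). \tag{6.4}$$

**Lemma 6.2** *Under the conditions of Theorem 4.1, w.p.a.1, all $\theta\in\mathbb R^K$ satisfy*

$$n^{-\delta}|\theta|\lesssim\|p(w)'\theta\|\le2\|\hat P\theta\|_n .$$

**Proof of Lemma 6.2:** By (F1) and (4.1), $|p^{K_1}(x)-p^{K_1}(v)|\lesssim K^{3q}n^{-\delta}\to0$. So convention (ii) also holds for $p^{K_1}(x)$. Write $p(w)'\theta=a(x)+b(v)$, with $a=\theta_1+\theta_x'p_-^{K_1}$ and $b=\theta_v'p_-^{K_2}$. Centering a function changes only its intercept, so (ii) gives $|\theta_x|\lesssim\mathrm{sd}(a(x))$ and $|\theta_v|\lesssim\mathrm{sd}(b(v))$. It also gives $|\theta_1|\lesssim\|p(w)'\theta\|+|\theta_x|+|\theta_v|$. Thus

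$$|\theta|\lesssim\|p(w)'\theta\|+\mathrm{sd}(a(x))+\mathrm{sd}(b(v)), \tag{6.5}$$

and Lemma 6.1 proves the first inequality, which is nonrandom.

For the second, let $Q=E[p(w)p(w)']$ and $\xi_i=Q^{-1/2}p(w_i)$. Then $E|\xi_i|^2=K$, and $|\xi_i|\lesssim n^\delta K^q$ by the first inequality and (F1). In the Frobenius norm,

$$E\Big|\frac1n\sum_i\xi_i\xi_i'-I\Big|^2\le\frac{E|\xi_1|^4}{n}\lesssim\frac{n^{2\delta}K^{2q+1}}{n}\le(n^\delta K^{3q}\Delta_\pi)^2\to0. \tag{6.6}$$

Let $P$ have rows $p(w_i)'$. By (6.6), w.p.a.1, $\|P\theta\|_n\ge\frac34\|p(w)'\theta\|$ for all $\theta$.

To pass from $P$ to $\hat P$, note that for a constant $C$ and every $i$,

$$|p(w_i)'\theta|\le|p(\hat w_i)'\theta|+CK^{3q}|\hat v_i-v_i|\,|\theta| .$$

If $|\hat v_i-v_i|\le K^{-2q}$, this is the Lipschitz bound in (F1). Otherwise the last term is at least $CK^q|\theta|$, which by itself bounds the left side. Taking root mean squares and using (6.4) and the first inequality, we obtain, uniformly in $\theta$,

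$$\tfrac34\|p(w)'\theta\|\le\|\hat P\theta\|_n+O_p(n^\delta K^{3q}\Delta_\pi)\,\|p(w)'\theta\|.$$

By (4.1), the $O_p$ factor is below $1/4$ w.p.a.1. □

## 6.3 Proof of the Rate of Convergence (Section 4.2)

**Proof of Theorem 4.1:** Take $\beta$ from (F2). The function $p'\beta$ is uniformly bounded on the product $\mathcal X\times\mathcal V$, so each of its two components has bounded oscillation. By (6.5), $|\beta|\lesssim1$.

Let $H$ be the projection on the columns of $\hat P$, which depends only on $(x_i,z_i)_{i\le n}$. By (2.1),

$$y_i-p(\hat w_i)'\beta=\eta_i+[\lambda_0(v_i)-\lambda_0(\hat v_i)]+[h_0(\hat w_i)-p(\hat w_i)'\beta].$$

Apply (6.3) to the first term, the Lipschitz property and (6.4) to the second, and (F2) to the third. Since $H$ is a contraction,

$$\|H(Y-\hat P\beta)\|_n=O_p\big(\sqrt{K/n}+\Delta_\pi+K^{-s/d}\big). \tag{6.7}$$

Let $\theta=\hat\beta_\tau-\beta$ and $N^2=\|\hat P\theta\|_n^2+\tau_n|\theta|^2$. Lemma 6.2 and the bound $\tau_n^{1/2}|\theta|\le N$ give, w.p.a.1,

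$$\|p(w)'\theta\|\le2N,\qquad|\theta|\lesssim R_nN. \tag{6.8}$$

The normal equations read $(\hat P'\hat P/n+\tau_nI)\theta=\hat P'(Y-\hat P\beta)/n-\tau_n\beta$. Multiplying by $\theta'$,

$$N^2\le\|\hat P\theta\|_n\,\|H(Y-\hat P\beta)\|_n+\tau_n|\theta||\beta|\lesssim N\big\{\|H(Y-\hat P\beta)\|_n+\tau_nR_n\big\}.$$

Hence $N=O_p(\Delta_n)$ by (6.7). By (6.8), (F1) and (F2), w.p.a.1,

$$\|\hat h_\tau-h_0\|\lesssim N+K^{-s/d},\qquad\sup_{\mathcal W}|\hat h_\tau-h_0|\lesssim K^qR_nN+K^{-s/d}.$$

These are the two stated rates. □

**Proof of Corollary 4.2:** We have $\hat g_\tau-g_0=(\hat h_\tau-h_0)(\cdot,\bar v)$, which gives the uniform rate. Up to a constant and a uniform error $O(K^{-s/d})$, this function equals $\theta_x'p_-^{K_1}(x)$. Its norm is $O(|\theta|)=O_p(R_n\Delta_n)$ by (6.8). □

## 6.4 The Series Bounds Outside $\mathcal V$ (Section 6.1)

Chebyshev's extremal property says that a polynomial of degree $m$ bounded by one on $[-1,1]$ is bounded by $e^{m\sqrt{2t}}$ on $[-1-t,1+t]$. We apply it one coordinate at a time, on $\mathcal V$ for power series and on each boundary cell for splines. Power series have degree $O(K)$ and are extended by $K^{-2}$. Spline pieces have fixed degree, lie on cells of width of order $K^{-1/d}$, and are extended by $K^{-1}$. In both cases, suprema of $\theta'p^k$ and its first derivatives grow by a bounded factor from $\mathcal V$ to $\mathcal V^+$. This gives (F1). It remains to check the second part of (F2).

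*Power series.* Polynomials approximate $g_0$ and $\lambda_0$ to order $K^{-s/d}$ on any fixed box. It therefore suffices that the residuals lie in a fixed box w.p.a.1. For $s_1<d_z$ this is convention (iii). Suppose $s_1\ge d_z$. Since $L^3/n\to0$, the calculation (6.6) applied to $r^L$ shows that, w.p.a.1, every $\rho$ in its span satisfies $\sup_{\mathcal Z}|\rho|\lesssim L\|\rho\|\lesssim L\|\rho\|_n$. Taking $\rho$ to be each coordinate of $\hat\Pi-\gamma'r^L$ and using (6.3),

$$\max_i|\hat v_i-v_i|\le O_p(\sqrt{L^3/n})+CL^{1-s_1/d_z}\le o_p(1)+C .$$

*Splines.* On a boundary cell, the approximant of $g_0$ or $\lambda_0$ differs by $O(K^{-s/d})$ from a Taylor polynomial of that function. The difference is a polynomial of bounded degree, so the bound persists on the extended cell, where the Taylor remainder is also $O(K^{-s/d})$. The approximation therefore holds on $\mathcal V^+$.

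Next, spline least squares on a box, with bounded errors, a density bounded above and below, and $L^2/n\to0$, has uniform error of order $\sqrt{L\log n/n}$ plus the best uniform approximation error. This is Lemma 2.4 of Chen and Christensen (2015) combined with the sup-norm stability of spline projections in Huang (2003); the constants do not depend on the regression function. By (4.1),

$$\max_i|\hat v_i-v_i|=O_p\big(\sqrt{\log n}\,\Delta_\pi\big)=o_p(K^{-1}),$$

so every $\hat v_i$ lies in $\mathcal V^+$ w.p.a.1. □

# References

[1] Bourgain, J., Brezis, H., and Mironescu, P. (2001): "Another Look at Sobolev Spaces," in Optimal Control and Partial Differential Equations, IOS Press, 439–455.

[2] Chen, X., and Christensen, T. M. (2015): "Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators Under Weak Dependence and Weak Conditions," Journal of Econometrics, 188(2), 447–465; arXiv:1412.6020.

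[3] Evans, L. C. (2010): "Partial Differential Equations," 2nd ed., American Mathematical Society.

[4] Han, S. (2012): "Nonparametric Triangular Simultaneous Equations Models with Weak Instruments," manuscript, Yale University, February 25.

[5] Han, S. (2020): "Nonparametric Estimation of Triangular Simultaneous Equations Models under Weak Identification," Quantitative Economics, 11(1), 161–202.

[6] Han, S., Lane, S., and Sokullu, S. (2026): "Weak Identification in Nonparametric Instrumental Variables Models," arXiv:2612.39251.

[7] Huang, J. Z. (2003): "Local Asymptotics for Polynomial Spline Regression," The Annals of Statistics, 31(5), 1600–1635.

[8] Klartag, B., and Ordentlich, O. (2024): "The Strong Data Processing Inequality under the Heat Flow," arXiv:2406.03427.

[9] Lorentz, G. G. (1986): "Approximation of Functions," 2nd ed., Chelsea, New York.

[10] Newey, W. K. (1997): "Convergence Rates and Asymptotic Normality for Series Estimators," Journal of Econometrics, 79(1), 147–168.

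[11] Newey, W. K., Powell, J. L., and Vella, F. (1999): "Nonparametric Estimation of Triangular Simultaneous Equations Models," Econometrica, 67(3), 565–603.

[12] Ponce, A. C. (2004): "An Estimate in the Spirit of Poincaré's Inequality," Journal of the European Mathematical Society, 6(1), 1–15.

[13] Schumaker, L. L. (1981): "Spline Functions: Basic Theory," Wiley, New York.

[14] Stoker, T. M. (1986): "Consistent Estimation of Scaled Coefficients," Econometrica, 54(6), 1461–1481.

[15] Stone, C. J. (1985): "Additive Regression and Other Nonparametric Models," The Annals of Statistics, 13(2), 689–705.
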